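# Minimizing a Submodular Function from Samples with Few Distinct Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a submodular function can be minimized from training data when its labels come from a fixed finite scale. For functions on $n$ elements with range in $[0,1]$, Balkanski and Singer showed that polynomially many samples cannot improve on the additive error $1/2$ of a blind guess. We show that this barrier holds exactly when the number of distinct labels is unbounded. When it is bounded, an efficient algorithm with polynomially many samples has expected error $1/4+o(1)$. The constant $1/4$ is optimal, even for five labels and $o(2^n)$ samples. For guarantees that hold with high probability, we determine the sample complexity for every range $\{0,\dots,M\}$ and every error $k$. It is at most two if $k\ge\lfloor M/2\rfloor$, it is $\Theta(2^n)$ if $k<\lfloor M/3\rfloor$, and it is $\Theta(n^{M-2k-1})$ in between.

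## 1 Introduction

A function $f:2^N\to\mathbb R$ is submodular if the marginal contribution $f(i\mid S)=f(S\cup\{i\})-f(S)$ of each element $i\notin S$ is nonincreasing in $S$. With adaptive access to its values, such a function can be minimized in time polynomial in $n=|N|$. Training data is much less useful. Balkanski and Singer [BS17] proved that, for functions with range in $[0,1]$, polynomially many samples from any distribution leave an additive error of $1/2-o(1)$. A coin flip between $\emptyset$ and $N$ already has expected error at most $1/2$.

Their hard functions conceal the minimizer behind many tiny marginal contributions, and take $\Omega(n)$ distinct values. Labels such as ratings, grades and small counts do not have this resolution. It is therefore natural to ask how much of the impossibility is due to sampling and how much is due to the fineness of the labels.

**Samples with few labels.** Let $\mathcal F_M$ be the class of submodular functions $f:2^N\to\{0,\dots,M\}$. Unless stated otherwise, $M\ge1$ is a constant. The *error* of a set $S$ is $f(S)-\min f$. An algorithm with $m$ samples receives $(S_1,f(S_1)),\dots,(S_m,f(S_m))$ and returns a set. The sets $S_1,\dots,S_m$ may have any joint distribution that does not depend on $f$, so our lower bounds cover both i.i.d. samples and non-adaptive queries.

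Our algorithms only use labels of sets in
$$\mathcal B_d=\{S\subseteq N:\ |S|\le d\ \text{ or }\ |N\setminus S|\le d\}$$
for some $d\le M$. They therefore need $|\mathcal B_d|=O(n^d)$ samples. If samples must be i.i.d., then $|\mathcal B_d|\ln(|\mathcal B_d|/\delta)$ uniform draws from $\mathcal B_d$ contain all of these sets with probability at least $1-\delta$. We ask:

*How well can a submodular function with few distinct labels be minimized from samples?*

Two known results suggest that the answer might be "exactly".

- **Two rounds of queries.** Functions in $\mathcal F_M$ can be minimized exactly with $n^{O(M)}$ queries in two rounds [CGJS23]. The first round produces a list of candidates, and the second evaluates them. Samples provide only the first round.
- **Learning.** Every $f\in\mathcal F_M$ is a maximum of weighted conjunctions of at most $2M$ literals [RY13]. Each event $\{f\ge j\}$ is thus a $2M$-DNF, and the whole class is efficiently `PAC`-learnable under every distribution by [Val84].

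**Main result.** The answer is neither zero nor $M/2$. We give an efficient algorithm that uses $O(n^M)$ samples and returns a set $S$ with
$$\mathbb E[f(S)]\le \tfrac34\min f+\tfrac14\max f+o(1).$$
Its expected error is at most $M/4+o(1)$. Conversely, every algorithm with $o(2^n)$ samples has expected error at least $\lfloor M/4\rfloor-o(1)$.

If the guarantee must hold with high probability, the best error achievable with polynomially many samples is exactly $\lfloor M/3\rfloor$, and we find the optimal sample exponent for every error. In particular, exact minimization from polynomially many samples is possible with three labels and impossible with four. Finally, if $M$ tends to infinity, however slowly, polynomially many samples leave an expected error of $(1/2-o(1))M$. This strengthens the impossibility result of [BS17] from $\Omega(n)$ labels to $\omega(1)$ labels.

**Technical overview.** The central quantity is the *climb* $H(S)$ of a set $S$. It measures how far $f$ rises above $f(\emptyset)$ on subsets of $S$, plus how far it rises above $f(N)$ on supersets of $S$. If a minimizer has a large climb, the coin flip between $\emptyset$ and $N$ does better than $M/2$. It remains to handle minimizers with a small climb.

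Samples do not reveal the marginal contributions along an ordering of $N$. With few labels, however, they confine each one to a known interval, and the endpoints of these intervals can be charged to the climb. A branching search then gives error at most the climb of a minimizer, which leads to $1/3$ (Section 2). Our main algorithm instead runs an online learner for each element, with the intervals as its only feedback. This gives expected error at most *half* the climb, which leads to $1/4$ (Section 3.3). All the lower bounds come from one construction, which hides a small function behind two large random sets (Sections 3.1 and 3.2).

### 1.1 Related work

Optimization from samples was introduced for constrained maximization in [BRS17], and non-adaptive unconstrained maximization is studied in [NA26]. Lower bounds for minimization in several rounds [BS20, CCK21] use ranges that grow with $n$.

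The closest works are [BS17] and [CGJS23]. Our construction combines two devices from [BS17]: good elements that act only when all are present, and masking elements that act as soon as one is present. One of our instances also uses a truncation in the style of [SF11]. That a bounded integer range limits the number of nonzero marginals along a chain is used in [CLSW17, CGJS23]. The authors of [CGJS23] note that two rounds are optimal among algorithms that query the minimizer. Our results remove this restriction for $M\ge3$. We know of no earlier one-round guarantee for $\mathcal F_M$ that improves on taking the better of $\emptyset$ and $N$.

The branching search resembles double greedy [BFNS15] and uses standard rules for fixing elements of a minimizer (see [IJB13]). The main algorithm uses Edmonds' greedy vectors [Edm70], threshold rounding as in online submodular minimization [HK12], and the potential argument of Blackwell approachability and regret matching [Bla56, HM00]. Approachability was applied to online submodular maximization in [HLS20].

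## 2 Warm up: Guarantees with High Probability

We first show that $\lfloor M/3\rfloor$ is the best error that polynomially many samples can guarantee with high probability. The two lemmas behind the upper bound are also the basis of the main algorithm.

### 2.1 Hardness below one third

Let $r=\lfloor M/3\rfloor\ge1$. Fix an element $j$ and partition the others into *good* elements $A$ and *masking* elements $C$. With $z=\mathbb 1[j\in S]$, define $f_0(S)$ and $f_1(S)$ by the following table.

| | $S\cap C=\emptyset$ | $S\cap C\ne\emptyset$ |
|---|---|---|
| $A\subseteq S$ | $f_0=rz,\quad f_1=r(1-z)$ | $r(2-z)$ |
| $A\not\subseteq S$ | $r(1+z)$ | $M$ |

Both functions have minimum $0$. Their submodularity is verified in Section 3.1.

**Proposition 1.** *For every algorithm with $m$ samples, there is $f\in\mathcal F_M$ on which its error is at least $\lfloor M/3\rfloor$ with probability at least $(1-m2^{1-n})/2$.*

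*Proof.* Assign each element other than $j$ to $A$ or $C$ by a fair coin. A fixed set lies in the upper left cell with probability $2^{1-n}$. If no sample lies there, the algorithm, run with the same random choices, returns the same set $S$ on $f_0$ and $f_1$. If $j\in S$ then $f_0(S)\ge r$, and otherwise $f_1(S)\ge r$. Averaging over the partition and the two functions proves the claim. □

### 2.2 A tight upper bound

Define the *climb* of $S$ as
$$H(S)=\Big(\max_{X\subseteq S}f(X)-f(\emptyset)\Big)+\Big(\max_{Z\supseteq S}f(Z)-f(N)\Big)\ \ge0.$$
The next lemma refines the analysis of the coin flip in [BS17].

**Lemma 2.** *For every submodular $f$ and every $S\subseteq N$,*
$$f(\emptyset)+f(N)+H(S)\le f(S)+\max f.$$

*Proof.* Let $X\subseteq S\subseteq Z$ and $R=X\cup(Z\setminus S)$. Then $R\cap S=X$ and $R\cup S=Z$, so $f(X)+f(Z)\le f(S)+f(R)$. Maximize over $X$ and $Z$. □

**The two passes.** Given an ordering $e_1,\dots,e_n$ of $N$, we compute nonnegative vectors $p$ and $q$. We write $x^+=\max\{x,0\}$ and $p(S)=\sum_{i\in S}p_i$.

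- *Forward pass.* Start with $X=\emptyset$. For $i=e_1,\dots,e_n$, set $p_i=f(i\mid X)^+$, and add $i$ to $X$ if $p_i>0$.
- *Backward pass.* Start with $Z=N$. For $i=e_n,\dots,e_1$, set $q_i=(f(Z\setminus\{i\})-f(Z))^+$, and remove $i$ from $Z$ if $q_i>0$.

**Lemma 3.** *Let $f$ be submodular with at most $M+1$ distinct real values, and let $\Delta=\max f-\min f$. For every ordering:*

1. *the vectors $p,q$ can be computed from the labels of $\mathcal B_M$, and $p(N),q(N)\le\Delta$;*
2. *for every $S$, we have $p(S)+q(N\setminus S)\le H(S)$;*
3. *for every prefix $L$ of the ordering and every $S$, we have $f(L)-f(S)\le p(L\setminus S)+q(S\setminus L)$.*

*Proof.* (1) Each insertion strictly increases $f(X)$. After $M$ insertions we have $f(X)=\max f$, so all remaining $p_i$ are zero and no further label is needed. The sum $p(N)$ telescopes to $f(X)-f(\emptyset)\le\Delta$. The backward pass is the forward pass for the submodular function $Y\mapsto f(N\setminus Y)$ and the reversed ordering, so the same holds for $q$.

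(2) Let $X$ be the final set of the forward pass, and insert the elements of $X\cap S$ into $\emptyset$ in order. By submodularity, each such $i$ contributes at least $p_i$. Hence $p(S)\le f(X\cap S)-f(\emptyset)$. Symmetrically, $q(N\setminus S)\le f(Z\cup S)-f(N)$ for the final set $Z$. Add these two inequalities.

(3) Let $y_{e_j}=f(e_j\mid\{e_1,\dots,e_{j-1}\})$. When the respective passes reach $e_j$, we have $X\subseteq\{e_1,\dots,e_{j-1}\}\subseteq Z\setminus\{e_j\}$. Submodularity gives
$$-q_i\le y_i\le p_i\qquad\text{for all }i.$$
We have $f(L)-f(\emptyset)=y(L)$ by telescoping, and $f(S)-f(\emptyset)\ge y(S)$ by submodularity. Thus $f(L)-f(S)\le y(L\setminus S)-y(S\setminus L)$, and the claim follows. □

**Proposition 4.** *Let $k$ be an integer with $\lfloor M/3\rfloor\le k<\lfloor M/2\rfloor$, and let $d=M-2k-1$. Given the labels of $\mathcal B_d$, a deterministic algorithm finds a set with error at most $k$ for every $f\in\mathcal F_M$, in $O(2^dn)$ steps.*

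*Proof.* Note that $0\le d-1\le k$. Identify $N$ with $\{1,\dots,n\}$. Start with $L=X=\emptyset$, $Z=N$ and cost $0$. For $i=1,\dots,n$, compute $p_i=f(i\mid X)^+$ and $q_i=(f(Z\setminus\{i\})-f(Z))^+$, and proceed as follows.

- If $p_i=0$, add $i$ to $L$.
- If $p_i>0$ and $q_i=0$, leave $i$ out of $L$.
- Otherwise, branch. One branch adds $i$ to $L$ and $X$ and pays $p_i$. The other leaves $i$ out of $L$, removes it from $Z$ and pays $q_i$.

Abandon a branch as soon as its cost exceeds $d-1$. If some branch survives, return its set $L$. Otherwise return the better of $\emptyset$ and $N$.

Every payment is at least $1$. Hence at most $2^{d-1}$ branches are alive at any time, and each has $|X|+|N\setminus Z|\le d-1$. This gives the running time and shows that only labels of $\mathcal B_d$ are read.

Consider a complete branch with set $L$. Order $N$ by listing $L$ increasingly and then $N\setminus L$ decreasingly. For this ordering, the forward pass on $L$ and the backward pass on $N\setminus L$ repeat the computations of the branch. Its cost is therefore $p(L)+q(N\setminus L)$, and Lemma 3 gives
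$$f(L)-\min f\ \le\ \text{cost}\ \le\ H(L).\tag{1}$$
In particular, a surviving branch has error at most $d-1\le k$.

If no branch is abandoned, some branch ends at a minimizer. To see this, maintain a minimizer $S^\star$ that agrees with all decisions so far, so that $X\subseteq S^\star\subseteq Z$. In the first case above, $S^\star\cup\{i\}$ is also a minimizer, by submodularity. In the second case, $S^\star\setminus\{i\}$ is. In the third case, follow the branch that agrees with $S^\star$.

Let $L$ be the resulting minimizer. If both $\emptyset$ and $N$ have error at least $k+1$, Lemma 2 gives
$$H(L)\le M-2(k+1)-\min f\le d-1.$$
By (1), this branch survives. So if no branch survives, the better of $\emptyset$ and $N$ has error at most $k$. □

## 3 Expected Error and Sample Complexity

On the functions of Section 2.1, an algorithm that knows $A$ can guess whether to include $j$ and halve its expected error. This suggests that randomization can beat $1/3$. In this section we show that the right constant in expectation is $1/4$, and that the number of samples in Proposition 4 is optimal. For the lower bounds, we replace the element $j$ by a small set $J$.

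**The construction.** A *core* on $J$ is a triple of submodular functions $g,U,D:2^J\to\{0,\dots,M\}$ such that:

- $U$ and $U-g$ are nondecreasing;
- $D$ and $D-g$ are nonincreasing;
- $U+D-M\le g\le\min\{U,D\}$.

Given a core and a partition $(J,A,C)$ of $N$, write $K=S\cap J$ and define
$$f(S)=\begin{cases}
g(K)&\text{if }A\subseteq S\text{ and }S\cap C=\emptyset,\\
U(K)&\text{if }A\not\subseteq S\text{ and }S\cap C=\emptyset,\\
D(K)&\text{if }A\subseteq S\text{ and }S\cap C\neq\emptyset,\\
M&\text{otherwise.}
\end{cases}$$
Then $f(S)\ge g(S\cap J)$ for all $S$, and $\min f=\min g$.

### 3.1 Submodularity

**Lemma 5.** *For every core and every partition, $f\in\mathcal F_M$.*

*Proof.* Let $a=\mathbb 1[A\subseteq S]$ and $c=\mathbb 1[S\cap C\ne\emptyset]$. Each of $a,c,K$ is nondecreasing in $S$. We check that $f(i\mid S)$ is nonincreasing.

For $i\in J$, the marginal is $U(i\mid K)$, $g(i\mid K)$, $0$ or $D(i\mid K)$ when $(a,c)$ is $(0,0)$, $(1,0)$, $(0,1)$ or $(1,1)$, respectively. Each expression is nonincreasing in $K$. The middle two are at most the first and at least the last.

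For $i\in C$, the marginal is $0$ if $c=1$. Otherwise it is $M-U(K)$ if $a=0$, and $D(K)-g(K)$ if $a=1$. Both expressions are nonincreasing in $K$, and $M-U\ge D-g\ge0$.

For $i\in A$, the marginal is $0$ unless $A\setminus\{i\}\subseteq S$. In that case it is $g(K)-U(K)$ if $c=0$, and $D(K)-M$ if $c=1$. Both expressions are nonincreasing in $K$, and $0\ge g-U\ge D-M$. □

The functions of Section 2.1 have $J=\{j\}$ and $U+D=3r\le M$. The pair $(U-g,D-g)$ is $(r,2r(1-z))$ for $f_0$ and $(2rz,r)$ for $f_1$. Both therefore come from cores.

### 3.2 Inapproximability

**The inapproximability lemma.** Under a random partition, samples rarely see $g$. They also rarely see $U$ far from $\emptyset$, or $D$ far from $J$.

**Lemma 6.** *Consider finitely many cores $(g_b,U_b,D_b)$ on the same set $J$, each with $\min g_b=0$. Let $\psi$ be nonnegative and nondecreasing, and let $d\ge1$. Assume:*

1. ***Indistinguishability.*** *The value $U_b(K)$ does not depend on $b$ when $|K|<d$, and $D_b(K)$ does not depend on $b$ when $|J\setminus K|<d$.*
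2. ***Gap.*** *For every $K\subseteq J$, the average of $\psi(g_b(K))$ over $b$ is at least $\gamma\ge0$.*

*Then for every algorithm with $m$ samples there is $f\in\mathcal F_M$ on which $\mathbb E[\psi(\mathrm{error})]\ge\gamma(1-m\rho)$, where*
$$\rho=2^{|J|-n}+2\cdot4^{|J|}(d/n)^d.$$
*If $U_b$ and $D_b$ do not depend on $b$ at all, this holds with $\rho=2^{|J|-n}$.*

*Proof.* Place $J$ in $N$ by a uniformly random injection, and assign every other element to $A$ or $C$ by a fair coin. Let $f_b$ be the function built from core $b$ and this partition. The label of a fixed set $S$ can depend on $b$ only if one of the following holds:

- $S\setminus J=A$;
- $S\cap C=\emptyset$ and $|S\cap J|\ge d$;
- $A\subseteq S$ and $|J\setminus S|\ge d$.

The first event has probability $2^{|J|-n}$. It is the only relevant event if $U_b$ and $D_b$ do not depend on $b$.

For the second event, let $s=|S|$. A union bound gives $\Pr[|S\cap J|\ge d]\le2^{|J|}(s/n)^d$. Given the placement of $J$, the probability that $S\cap C=\emptyset$ is at most $2^{|J|-s}$. Since $s/d\le2^{s/d}$, we have $s^d2^{-s}\le d^d$. So the second event has probability at most $4^{|J|}(d/n)^d$. The third event is symmetric.

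Thus, with probability at least $1-m\rho$, no label in the sample depends on $b$. The algorithm, run with the same random choices, then returns the same set $S$ for all $b$. Its error on $f_b$ is at least $g_b(S\cap J)$. Apply the gap condition and average over $b$ and the partition. □

**Three families of cores.** The first family gives the constant $1/4$.

**Lemma 7.** *Every algorithm with $m$ samples has expected error at least $\lfloor M/4\rfloor(1-m2^{2-n})$ on some $f\in\mathcal F_M$.*

*Proof.* Let $r=\lfloor M/4\rfloor$ and $J=\{1,2\}$. For $b\in J$, let
$$g_b(K)=r\,|K\,\triangle\,\{b\}|,\qquad U(K)=r(1+|K|),\qquad D(K)=r(3-|K|).$$
These functions are modular. We have $U-g_b=2r\,\mathbb 1[b\in K]$, $D-g_b=2r\,\mathbb 1[3-b\notin K]$ and $U+D=4r\le M$, so both triples are cores. Moreover $g_b(\{b\})=0$ and $g_1+g_2=2r$. Apply the last part of Lemma 6 with $\psi(x)=x$ and $\gamma=r$. □

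The second family shows that the exponent in Proposition 4 is optimal.

**Lemma 8.** *Let $0\le k<\lfloor M/2\rfloor$ be an integer. An algorithm that has error at most $k$ with probability at least $2/3$ on every $f\in\mathcal F_M$ needs $\Omega(n^{M-2k-1})$ samples.*

*Proof.* Let $r=k+1$, $\kappa_0=M-2r$, $\kappa_1=M-r$ and $|J|=2\kappa_1$. For $b\in\{0,1\}$, let
$$U_b(K)=r+\min\{|K|,\kappa_b\},\quad D_b(K)=r+\min\{|J\setminus K|,\kappa_{1-b}\},\quad g_b=U_b+D_b-M.$$
These functions are submodular, and $U_b,D_b\le M$. We have $g_b\ge0$ because the two minima sum to at least $\kappa_0$. Since $U_b-g_b=M-D_b$ and $D_b-g_b=M-U_b$, both triples are cores. Also $g_0(J)=g_1(\emptyset)=0$.

Indistinguishability holds with $d=\kappa_0+1=M-2k-1$. For the gap, if $|K|\ge\kappa_1$ then $g_1(K)=D_1(K)\ge r$. Otherwise $|J\setminus K|\ge\kappa_1$, and $g_0(K)=U_0(K)\ge r$. Lemma 6 with $\psi(x)=\mathbb 1[x\ge r]$ and $\gamma=1/2$ gives $(1-m\rho)/2\le1/3$. Hence $m\ge1/(3\rho)=\Omega(n^d)$. □

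The third family shows that the sample exponent must grow with $M$ for expected error as well.

**Lemma 9.** *Let $r,d\ge1$ be integers with $2r+d\le M$. Every algorithm with $m$ samples has expected error at least $r(1-m\rho)$ on some $f\in\mathcal F_M$, where $\rho$ is as in Lemma 6 with $|J|=(r+d)(r+1)$.*

*Proof.* Partition $J$ into $r+d$ blocks $J_b$ of size $r+1$. Let $c(K)$ be the number of blocks contained in $K$. This function is nondecreasing and supermodular. Let
$$U_b(K)=r+|K\cap J_b|+\min\{|K\setminus J_b|,d-1\},\qquad D=2r+d-c,\qquad g_b=U_b-c.$$
These functions are submodular, and $U_b\le2r+d$. We have $U_b-g_b=c$ and $D-g_b=2r+d-U_b$. The triples are therefore cores, provided that $g_b\ge0$.

Let $z_b=\mathbb 1[J_b\subseteq K]$ and $c_b=c(K)-z_b\le r+d-1$. Since
$$\min\{|K\setminus J_b|,d-1\}\ge\min\{c_b,d-1\}\ge \frac{(d-1)c_b}{r+d-1},$$
we get
$$g_b(K)\ge r\Big(1+z_b-\frac{c_b}{r+d-1}\Big)\ge0.$$
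Both $z_b$ and $c_b/(r+d-1)$ have average $c(K)/(r+d)$ over $b$. Hence the average of $g_b(K)$ is at least $r$. Finally, $g_b(J\setminus J_b)=0$, and $U_b(K)=r+|K|$ when $|K|<d$. Apply Lemma 6 with $\psi(x)=x$ and $\gamma=r$. □

### 3.3 An algorithm with expected error one quarter

By Lemma 2, the average of $f(\emptyset)$ and $f(N)$ improves on its worst-case bound by $H(S^\star)/2$, where $S^\star$ is a minimizer. We construct a random set whose expected error is at most about $H(S^\star)/2$. When the two are mixed equally, the climb cancels.

**The algorithm.** We maintain a probability $x_i$ for each element and order the elements by these probabilities. Consider a random prefix that contains each $i$ with probability $x_i$. In Lemma 3, an element $i\notin S^\star$ contributes $p_ix_i$ to the bound on the expected error, and accounts for $q_i$ of the climb. An element $i\in S^\star$ contributes $q_i(1-x_i)$ and accounts for $p_i$. We do not know which case holds, so we aim to make both
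$$u_i=p_ix_i-\frac{q_i}{2}\qquad\text{and}\qquad v_i=q_i(1-x_i)-\frac{p_i}{2}\tag{2}$$
nonpositive. The difficulty is that $p$ and $q$ depend on $x$ through the ordering. We therefore enforce these conditions on average over many iterations. The iterations only look up labels that are already in the sample.

---

**Algorithm 1** Minimization from samples with few distinct labels.

---

**Input:** the labels of $\mathcal B_M$ and an accuracy $\epsilon\in(0,1)$

1. Let $T=\lceil n/\epsilon^2\rceil$. For $t=1,\dots,T$:
   - For each $i$, let $\alpha_i^t=\big(\sum_{\tau<t}u_i^\tau\big)^+$ and $\beta_i^t=\big(\sum_{\tau<t}v_i^\tau\big)^+$.
   - Let $x_i^t=\dfrac{(\beta_i^t)^2}{(\alpha_i^t)^2+(\beta_i^t)^2}$, with $0/0$ read as $1/2$.
   - Order $N$ by nonincreasing $x_i^t$, and compute $p^t,q^t$ by the two passes.
   - Compute $u^t,v^t$ from $x^t,p^t,q^t$ by (2).
2. Draw $t\in\{1,\dots,T\}$ and $\theta\in[0,1)$ uniformly, and let $L=\{i:x_i^t>\theta\}$.
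3. **Return** $L$ with probability $1/2$, and each of $\emptyset$ and $N$ with probability $1/4$.

---

**Analysis of the algorithm.** In the next two lemmas, $f$ is any submodular function with at most $M+1$ distinct real values, and $\Delta=\max f-\min f$.

**Lemma 10.** *For every $S\subseteq N$, we have $\mathbb E[f(L)]\le f(S)+H(S)/2+2\epsilon\Delta$.*

*Proof.* Fix $i$ and $t$, and drop these indices. Since $2\alpha\beta\le\alpha^2+\beta^2$, the choice of $x$ gives $\alpha x\le\beta/2$ and $\beta(1-x)\le\alpha/2$. Thus, whatever the values $p,q\ge0$ turn out to be,
$$\alpha u+\beta v=p\Big(\alpha x-\frac\beta2\Big)+q\Big(\beta(1-x)-\frac\alpha2\Big)\le0.\tag{3}$$
Each of $u,v$ is a difference between a number in $[0,p]$ and a number in $[0,q]$. Hence $u^2+v^2\le2(p^2+q^2)$.

Let $\Phi_t=\sum_i\big((\alpha_i^t)^2+(\beta_i^t)^2\big)$ for $t\le T+1$, so that $\Phi_1=0$. For all reals $w,u$ we have $((w+u)^+)^2\le(w^++u)^2$. With (3) and Lemma 3(1), this gives
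$$\Phi_{t+1}\le\Phi_t+2\sum_i\big((p_i^t)^2+(q_i^t)^2\big)\le\Phi_t+4\Delta^2.$$
By the Cauchy–Schwarz inequality,
$$\frac1T\sum_{t=1}^T\big(u^t(N\setminus S)+v^t(S)\big)\le\frac{\alpha^{T+1}(N\setminus S)+\beta^{T+1}(S)}{T}\le\frac{\sqrt{n\,\Phi_{T+1}}}{T}\le2\epsilon\Delta.\tag{4}$$

Given $t$, the set $L$ is a prefix of the ordering used in iteration $t$, and it contains $i$ with probability $x_i^t$. Parts 3 and 2 of Lemma 3 give
$$\begin{aligned}
\mathbb E[f(L)\mid t]-f(S)&\le\sum_{i\notin S}p_i^tx_i^t+\sum_{i\in S}q_i^t(1-x_i^t)\\
&=u^t(N\setminus S)+v^t(S)+\tfrac12\big(q^t(N\setminus S)+p^t(S)\big)\\
&\le u^t(N\setminus S)+v^t(S)+\tfrac12H(S).
\end{aligned}$$
Average over $t$ and apply (4). □

**Lemma 11.** *Algorithm 1 uses $O(\epsilon^{-2}n^2\log n)$ arithmetic operations and label lookups.[^1] Its output $\hat S$ satisfies*
$$\mathbb E[f(\hat S)]\le\tfrac34\min f+\tfrac14\max f+\epsilon\Delta.$$

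*Proof.* Each iteration sorts $n$ numbers and performs $O(n)$ other operations. For a minimizer $S^\star$, Lemmas 10 and 2 give
$$\begin{aligned}
\mathbb E[f(\hat S)]&\le\tfrac12f(S^\star)+\tfrac14\big(H(S^\star)+f(\emptyset)+f(N)\big)+\epsilon\Delta\\
&\le\tfrac34f(S^\star)+\tfrac14\max f+\epsilon\Delta.\qquad\square
\end{aligned}$$

### 3.4 Main Result

We now combine the upper and lower bounds.

**Theorem 12.** *The following hold for minimizing functions in $\mathcal F_M$ from samples.*

1. ***Expected error.*** *For fixed $M$, a polynomial-time algorithm with $O(n^M)$ samples has expected error at most $M/4+o(1)$. In the worst case, every algorithm with $o(2^n)$ samples has expected error at least $\lfloor M/4\rfloor-o(1)$. For every integer $d\ge1$, every algorithm with $o(n^d)$ samples has worst-case expected error at least $\lfloor(M-d)/2\rfloor-o(1)$.*

2. ***High probability.*** *For fixed $M$ and an integer $k\ge0$, the number of samples needed for error at most $k$ with probability at least $2/3$ is*
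$$\begin{cases}
\text{at most }2&\text{if }k\ge\lfloor M/2\rfloor,\\
\Theta(n^{M-2k-1})&\text{if }\lfloor M/3\rfloor\le k<\lfloor M/2\rfloor,\\
\Theta(2^n)&\text{if }k<\lfloor M/3\rfloor.
\end{cases}$$

3. ***Unboundedly many labels.*** *If $M=M(n)\to\infty$, every algorithm with polynomially many samples has worst-case expected error at least $(1/2-o(1))M$.*

*Proof.* Part 1 follows from Lemma 11 with $\epsilon=1/n$, and from Lemmas 7 and 9.

For part 2, Lemma 2 and integrality show that the better of $\emptyset$ and $N$ has error at most $\lfloor M/2\rfloor$. The middle case is Proposition 4 together with Lemma 8. The last case follows from Proposition 1, since $2^n$ samples always suffice.

For part 3, suppose $m\le n^{d-1}$ for a constant integer $d$. Let $r=\lfloor\min\{\sqrt M,(\log n)^{1/3}\}\rfloor$, which tends to infinity. Apply Lemma 9 with range $M_0=2r+d$. Here $|J|=o(\log n)$, so $m\rho=o(1)$. Multiplying the hard functions by $\lfloor M/M_0\rfloor$ places them in $\mathcal F_M$. The expected error is then at least $(1-o(1))\,r\lfloor M/M_0\rfloor=(1/2-o(1))M$. □

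## 4 Discussion

Whether polynomially many samples help to minimize a submodular function depends on the number of distinct labels. With unboundedly many, the best expected error is asymptotically half of the range. With boundedly many, it is a quarter, up to rounding. Since $\mathcal F_M$ is efficiently `PAC`-learnable for fixed $M$, a gap between learning and optimization remains, already for four labels.

Our algorithms succeed without estimating the value of the set they return, and in general they cannot estimate it. For $M=2$, Proposition 4 finds an exact minimizer from $2n+2$ samples. Yet the two cores with $J=\emptyset$, $U=D=1$ and $g\in\{0,1\}$ give functions that have different minima and differ only on the random set $A$. Finding the minimum *value* therefore takes $\Omega(2^n)$ samples.

One quantity remains open. For expected errors between $M/4$ and $M/3$, Theorem 12 determines the sample exponent only up to a constant factor. For expected error $M/4$, it lies between $M/2-O(1)$ and $M$.

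[^1]: To keep the numbers short, one can round each $x_i^t$ to the nearest multiple of $1/T$. Since $\alpha_i^t,\beta_i^t\le T\Delta$, this adds at most $2\Delta^2$ to each increase of $\Phi_t$, and doubling $T$ restores (4).
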